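# Exact Error Asymptotics for Pooled-DNA Sequencing from Noiseless and Noisy Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

In pooled-DNA sequencing, $M$ closely related genomes of length $G$ are reconstructed from aligned reads that do not reveal their origin. Najafi et al. introduced a Poisson model for this problem. They bounded the noiseless error probability up to a factor that grows with the read length $L$, and left tight bounds and optimal assembly open for noisy reads.

We determine the error probability in both of their settings up to a factor $1+o(1)$, when $L$ and $G/L$ tend to infinity and all other parameters are fixed. Suppose that two genomes differ at rate $\mu$, each genome emits reads at rate $\lambda$, and biallelic SNPs are misread with probability $0<\epsilon<1/2$. Then, for every fixed $M$, the critical read length is asymptotic to
$$\frac{\log G}{\min\{\mu,\ \lambda(1-2\sqrt{\epsilon(1-\epsilon)})\}}.$$
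A trellis algorithm attains the optimal noisy error probability up to a factor $1+o(1)$. It uses $G^{1+o(1)}$ arithmetic operations when $L=O(\log G)$. The noisy results extend to positive channel matrices with linearly independent rows, provided that every allele pattern has positive probability.

## 1 Introduction

A sequencing sample often contains several DNA molecules that differ only at single nucleotide polymorphisms (SNPs). Examples are homologous chromosomes, related bacterial strains and untagged pools of individuals. Alignment to a reference locates a read, but does not tell which molecule produced it. Pooled-DNA sequencing is the problem of recovering every molecule from such reads.

Najafi et al. [1] studied this problem with Poisson SNPs and Poisson reads. For noiseless reads they characterized unique assembly by a coverage condition and a bridging condition. For large $\lambda$ and $L$ they bounded the probability of failure by
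$$
\frac{G(M-1)}{L}e^{-\mu L}\le \mathbb P\{\mathcal E\}\le \frac12GM^2\mu e^{-\mu L}. \tag{1}
$$
The two sides differ by a factor of order $ML$. For noisy reads they gave sufficient conditions only. When $M=2$, their maximum likelihood bound tends to zero once $L/\log G$ stays above
$$
\frac1\mu+\frac1{\lambda c},\qquad c=1-2\sqrt{\epsilon(1-\epsilon)}. \tag{2}
$$
They left necessary and sufficient conditions, tight error bounds and an optimal algorithm for noisy reads to future work.

Several neighboring problems are better understood. Coverage and bridging conditions for a single genome appear in [2, 3]. Motahari, Ramchandran, Tse and Ma [4] showed that noise below a threshold does not change the critical read length for recovering the layout of reads from a random genome; see also [5]. Noiseless assembly of independent sequences is studied in [6, 7]. For two complementary haplotypes, Si, Vikalo and Vishwanath [8] bounded the required number of reads. Kamath, Şaşoğlu and Tse [9] and Chen, Kamath, Suh and Tse [10] found sharp coverage thresholds. In [8–10] every site is known to be heterozygous. In a pool the genotypes are unknown, and individuals can agree over an entire read.

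This paper settles the questions of [1] asymptotically, for fixed $M$, read density and noise. We replace (1) by an asymptotic equality, and prove a corresponding equality for noisy reads. In particular, the sum in (2) becomes a maximum, with a matching converse for every $M$.

We use several earlier ideas. Our denoising step adapts the enumeration of read subsets in [4]. Dynamic programming for haplotypes appears in [11]. The analysis of trellis detours is due to Viterbi [12] and was applied to haplotypes in [9]. The Poisson form of the Chernoff exponent appears in [9, 10]. Our main new step is to show that only two kinds of error contribute to the leading order.

Section 2 gives the model and Section 3 states the results. Sections 4 and 5 treat noiseless and noisy reads, and Section 6 concludes. Four auxiliary lemmas are proved in the Appendix.

## 2 Basic Definitions and Notations

### 2.1 Population Structure

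Let $\mathcal A$ be a finite set of alleles and let $M\ge2$. SNP loci form a Poisson process of rate $p$ on the real line. At each locus $x$, a column $X(x)=(X_1(x),\dots,X_M(x))$ is drawn independently from a law $\pi$. As in [1], one first draws a frequency vector from a fixed distribution, and then $M$ independent alleles from that vector. Thus $\pi$ is exchangeable. We call $X_j$ the $j$th *row*.

Put $\eta=\mathbb P\{X_1(x)=X_2(x)\}$, assume $\eta<1$, and let $\mu=p(1-\eta)$. The loci at which a given pair of rows differ *discriminate* that pair. They form a Poisson process of rate $\mu$. The open interval between two consecutive such loci is an *identical region*. Distances between rows are Hamming distances.

### 2.2 Sequencing Method

Each individual emits reads at the points of an independent Poisson process of rate $\lambda$. A read starting at $t$ reports $t$ and one symbol for each locus in the *window* $I_t=[t,t+L]$. It does not report the individual.

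Noiseless reads show the alleles. Noisy reads pass them independently through a channel $W$ with finite output alphabet. In the noisy case we assume:

**(N)** The law $\pi$ is positive on $\mathcal A^M$, every $W(y|a)$ is positive, and the vectors $W(\cdot|a)$, $a\in\mathcal A$, are linearly independent.

Define
$$
\beta_{ab}(s)=\sum_yW(y|a)^{1-s}W(y|b)^s,\qquad c=1-\max_{a\ne b}\min_{0<s<1}\beta_{ab}(s)\in(0,1).
$$
The biallelic model of [1] with $0<\epsilon<1/2$ satisfies (N), and there $c$ has the value in (2). For noiseless reads put $c=1$.

### 2.3 Assembly Problem

The assembler knows the loci and the parameters $p,\pi,\lambda,W$, and sees the reads. It must output the multiset of the $M$ rows on $[0,G]$. Continuing the processes beyond $[0,G]$ makes the usual neglect of edge effects precise. Our algorithm uses only reads within distance $O(L)$ of this interval.

For noisy reads, $P^*$ is the smallest error probability of any assembler. For noiseless reads we keep the criterion of [1, Theorem 1], which characterizes unique and correct assembly by two conditions:

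- **(SC)** Every locus is covered by a read of every individual.
- **(B)** For every identical region of a pair, some read of one of the two individuals contains both endpoints.

Let $\mathcal E$ be the event that (SC) or (B) fails within $[0,G]$.

### 2.4 Probabilistic Tools

Throughout, **$L\to\infty$ and $G/L\to\infty$, while $M,p,\pi,\lambda,W$ are fixed.** Put
$$\theta=\min\{\mu,\lambda c\},\qquad R=\lceil L^{3/4}\rceil .$$
A quantity is *negligible* if it is $O(e^{-(\theta+\delta)L})$ for some fixed $\delta>0$. An event is *exceptional* if its probability is at most $G$ times a negligible quantity. Two rows are *close* on an interval if their distance there is at most $4R$.

Given two distinct pairs of rows, the loci that discriminate at least one of them have rate greater than $\mu$. Let $\nu\in(\mu,2\mu]$ be the least such rate, with $\nu=2\mu$ if $M=2$. Fix $\gamma>0$ such that $(1-\gamma)\nu>\mu$. If $\mu>\theta$, require also $(1-\gamma)\mu>\theta$. An identical region is *long* if its length lies in $((1-\gamma)L,2L]$.

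**Lemma 1.** *Uniformly for $u\le2L$, the probability that some pair is close on an interval of length $u$, within a given range of length $O(L)$, is at most $e^{-\mu u+o(L)}$. Moreover, there is a constant $C_1$ such that, for each fixed $\kappa\in(0,1)$, the following hold within distance $O(L)$ of $[0,G]$, outside an exceptional event.*

- *(G1) Every window contains at most $C_1L$ loci.*
- *(G2) No pair is close on both $I_t$ and $I_{t'}$ with $\kappa L\le t'-t\le L$.*
- *(G3) If pairs $P,P'$ are close on intervals $I,I'$ of length $(1-\gamma)L$ at distance at most $L^2$, then $P=P'$ and $I\cap I'\neq\emptyset$.*

By (G2), no identical region is longer than $2L$. It also follows that, for every interval $T$,
$$
\big|\{t\in T:\text{ some pair is close on }I_t\}\big|\le M^2\kappa(|T|+L). \tag{3}
$$

**Lemma 2.** *Let $Z$ be a stationary point process of intensity $\rho_L=e^{-\theta L+o(L)}$. Suppose that:*

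1. *its points lie at loci or read starts, with bounded multiplicity;*
2. *its restriction to an interval is determined by the loci, alleles and reads lying within distance $3L$, and by independent coins attached to those loci;*
3. *$\mathbb P\{Z[0,L^2]\ge2\}$ is negligible.*

*Then $\mathbb P\{Z[0,G]>0\}=(1+o(1))(1-e^{-G\rho_L})$.*

## 3 Summary of Results

**Theorem 1 (Noiseless reads).** *In the regime of Section 2.4, $\mathbb P\{\mathcal E\}=(1+o(1))(1-e^{-G\rho_0})$, where*
$$
\rho_0=M\frac{p\lambda}{p+\lambda}e^{-\lambda L}+\binom M2\frac{2\lambda\mu}{2\lambda-\mu}e^{-\mu L},
$$
*and the second term is omitted if $\mu>\lambda$.*

Thus, when the bounds in (1) are small and $\lambda>\mu$, the upper bound has the correct order.

The noisy result involves two small decision problems.

**One allele.** Let $\varphi(\tau)$ be the least error probability for guessing $X_1(x)$ from $X_2(x),\dots,X_M(x)$ and a Poisson$(\tau)$ number of independent channel outputs with input $X_1(x)$.

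**Lemma 3.** *Under (N), $\varphi(\tau)=\Theta(\tau^{-1/2}e^{-c\tau})$ as $\tau\to\infty$.*

**One junction.** Take two left half-rows and two right half-rows. Each side has a locus at coordinate $0$ and an independent Poisson process of rate $\mu$ of further loci on $(0,\infty)$. At each locus, the two alleles are drawn from the law of $(X_1(x),X_2(x))$ conditioned to differ. The four halves are known, and the two ways of joining left to right are equally likely.

Each joined row emits reads at rate $\lambda$, with offsets $t\in[0,w]$. A read shows $t$, together with channel outputs for the left loci in $[0,t]$ and the right loci in $[0,w-t]$. Let $P_{\rm sw}(w)$ be the least error probability for guessing the joining, averaged over the halves. Put
$$
\sigma=\frac12+\mu\int_0^\infty e^{\mu w}P_{\rm sw}(w)\,dw .
$$
This constant does not depend on $L$ or $G$. We show below that it is finite when $\mu\le\lambda c$.

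**Theorem 2 (Noisy reads).** *Assume (N). In the regime of Section 2.4,*
$$
P^*=(1+o(1))(1-e^{-G\rho}),\qquad 
\rho=Mp\,\varphi(\lambda L)+\binom M2\mu\sigma e^{-\mu L},
$$
*where the second term is omitted if $\mu>\lambda c$. Algorithm 1 below has error probability $(1+o(1))P^*$ and uses $G\exp(O(L^{3/4}\log L))$ exact arithmetic operations.*

**Corollary 3.** *Assume (N) and fix $\delta\in(0,1)$. Let $L_\delta$ be the infimum of the read lengths for which $P^*\le\delta$. As $G\to\infty$ with the other parameters fixed,*
$$
L_\delta=\begin{cases}
\dfrac1\mu\log\dfrac{\binom M2\mu\sigma G}{-\log(1-\delta)}+o(1),&\mu\le\lambda c,\\[3mm]
\dfrac{\log G-\frac12\log\log G}{\lambda c}+O(1),&\mu>\lambda c.
\end{cases}
$$

*Proof.* Reads can be shortened, so $P^*$ is nonincreasing in $L$. Apply Theorem 2 and Lemma 3 on either side of the displayed values. ∎

At $\lambda c=\mu$, the sufficient read length in (2) is twice the true threshold. Also, the noiseless critical length $(\log G)/\mu$ is already reached at the finite read density $\lambda=\mu/c$.

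## 4 Assembly Analysis: Noiseless Reads

### 4.1 SNP Coverage Condition

A *hole* is a pair of consecutive read starts $t<t'$ of one individual with a locus in $(t+L,t')$. We locate it at $t$. Holes are exactly the violations of (SC). Their intensity is
$$
M\lambda\int_0^\infty\lambda e^{-\lambda(L+u)}(1-e^{-pu})\,du=M\frac{p\lambda}{p+\lambda}e^{-\lambda L}.
$$
Holes with $t'-t>2L$ have negligible intensity, and it is exceptional for one of them to meet $[0,G]$.

### 4.2 Bridging Condition

An identical region of length $g$ is unbridged with probability $e^{-2\lambda(L-g)_+}$. Locating regions at their left endpoints, the intensity of unbridged regions is
$$
\binom M2\mu\int_0^\infty\mu e^{-\mu g}e^{-2\lambda(L-g)_+}\,dg .
$$
If $\mu>\lambda$, this is $O(Le^{-\min\{\mu,2\lambda\}L})$, which is negligible. If $\mu\le\lambda$, it equals
$$(1+o(1))\binom M2\mu e^{-\mu L}\Big(1+\frac{\mu}{2\lambda-\mu}\Big),$$
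and regions that are not long contribute a negligible amount.

### 4.3 Assembly Error: Asymptotic Analysis

*Proof of Theorem 1.* Let $Z$ count holes with $t'-t\le2L$ and unbridged long regions. Its intensity is $(1+o(1))\rho_0$, and the first two conditions of Lemma 2 hold. For the third, consider two points in $[0,L^2]$.

- Two holes require two intervals of length $L$ without read starts. These belong to different individuals or are disjoint, so the probability is at most $e^{-2\lambda L+o(L)}$.
- A hole and a long region have probability at most $e^{-\lambda L-(1-\gamma)\mu L+o(L)}$, since read starts are independent of alleles.
- Two long regions violate (G3).

All three probabilities are negligible. A point of $Z$ in $[0,G-2L]$ implies $\mathcal E$. Conversely, outside an exceptional event, $\mathcal E$ implies a point in $[-2L,G]$. Lemma 2 gives the result when $G\rho_0$ is bounded. When $G\rho_0\to\infty$, the lower bound already tends to one. Passing to subsequences covers the general case. ∎

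## 5 Assembly Analysis: Noisy Reads

Assume (N), so that $\theta<\lambda$. We first reduce the possible rows to short lists, and then search a trellis built from them. The search runs over start positions in
$$J=[-(A+1)L,\ G+(A+1)L],$$
where the constant $A$ is chosen in Section 5.3.

### 5.1 List Denoising Algorithm

Divide the line into *blocks* of length $(1-c)L/2$, and consider those meeting a window $I_t$ with $t\in J$. The algorithm aborts if one of these blocks or windows contains more than $C_1L$ loci or meets more than $L^2$ reads. This event is exceptional.

By linear independence, there is a function $g$ with
$$\sum_yW(y|a)g(y,b)=\mathbf 1\{a\ne b\}.$$
For a set $U$ of $R$ reads covering a block $B$, and a word $z$ on the loci of $B$, put
$$
D(U,z)=\frac1R\sum_{y\in U}\sum_{x\in B}g(y(x),z(x)).
$$
Let $z_U$ minimize $D(U,\cdot)$; it is found one locus at a time. The *list* of $B$ consists of all words within distance $2R$ of some $z_U$ with $D(U,z_U)\le R$. Its size, and the time needed to compute it, are $e^{O(R\log L)}$.

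**Lemma 4.** *Outside an exceptional event, every list contains all true rows on its block, and every listed word is within distance $4R$ of a true row.*

*Proof.* Condition on $X$ and on the starts and origins of the reads. The mean of $D(U,z)$ is the average distance from $z$ to the source rows of the reads in $U$. By Hoeffding's inequality, a deviation larger than $R$ has probability $e^{-\Omega(R^3/L)}=e^{-\Omega(L^{5/4})}$. There are $e^{O(L)}$ pairs $(U,z)$ per block, so we may assume that no such deviation occurs.

If $D(U,z_U)\le R$, then $z_U$ is within $2R$ of one of the source rows. This proves the second claim.

The number of reads of individual $j$ covering $B$ is Poisson with mean $\lambda(1+c)L/2$. Since $\lambda(1+c)/2>\theta$, it is less than $R$ with negligible probability. For a set $U$ of $R$ such reads, $D(U,z_U)\le D(U,X_j)\le R$. Hence $z_U$ is within $2R$ of $X_j$, and $X_j$ is listed. ∎

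### 5.2 Trellis Assembly Algorithm

An *array* $Y$ assigns a column to each locus. Its *state* at $t$ is the multiset of its rows on $I_t$. Its *path* is the family of its states for $t\in J$.

The range $J$ splits into stages on which the loci in $I_t$ stay the same. Between consecutive stages, one locus enters or leaves. A sequence of states is a path exactly when, of any two consecutive states, one is the restriction of the other. Paths can therefore be spliced at a common state.

Given $X=Y$, the reads $(t,y)$ form a Poisson process of intensity $\lambda f^Y_t(y)\,dt$, where
$$
f_t^Y(y)=\sum_{j=1}^M\prod_{x\in I_t}W(y(x)|Y_j(x)),\qquad \sum_yf^Y_t(y)=M .
$$
Define the *score* of $Y$ to be
$$
\sum_{\text{reads }(t,y),\ t\in J}\log f_t^Y(y)+\frac1L\int_J\sum_{x\in I_t}\log\pi(Y(x))\,dt .
$$
By exchangeability it depends only on the path, and it is additive over stages.

One path is *preferred* to another if it has a higher score. Ties are broken lexicographically, at the first stage where the paths differ, using a fixed order on multisets of words. A path is *admissible* if, in every state, the part of each row in each block extends to a word in that block's list.

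**Algorithm 1.**

1. Compute the lists.
2. Find the most preferred admissible path by the Viterbi algorithm.
3. Start from its state at $t=0$ and extend the $M$ rows along the path, one locus at a time. Choose uniformly among compatible extensions. Output the rows on $[0,G]$.

There are $O(G)$ stages. A window meets $O(1)$ blocks, so each stage has $e^{O(R\log L)}$ admissible states. This gives the running time in Theorem 2.

### 5.3 Dominant Error Events

A *detour* is a path that differs from the true path exactly on a nonempty interval $T$. It *wins* if it is preferred to the true path.

Suppose that the true path is admissible. Then each maximal interval $T$ on which the computed path is wrong gives an admissible winning detour. Indeed, exchange the parts of the two paths on $T$. The computed path is preferred to its repaired version, and that comparison is the same as the comparison between the detour and the truth.

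Two changes of $X$ will matter.

- A *substitution* changes one entry $X_j(x)$. The locus $x$ is *clear* if, on every window containing $x$, any two rows differ in at least $4R$ loci other than $x$.
- A *switch* across an identical region $(x,x')$ of rows $j,k$ exchanges these rows to the right of $x$. It changes the state exactly for $t\in[x'-L,x]$, so it leaves the path unchanged if $x'-x>L$. The region is *isolated* if no third row is close to row $j$ on it.

**Proposition 5.** *For a suitable constant $A$, outside an exceptional event, every admissible winning detour with $T\cap[0,G]\ne\emptyset$ is a substitution at a clear locus or a switch across an isolated long region.*

The proof uses a Chernoff bound. Write $f_t=f^X_t$ and, for $0<s<1$,
$$
h_t(s)=M-\sum_yf_t(y)^{1-s}f_t^Y(y)^s,\qquad 
\psi_t=\frac1L\sum_{x\in I_t}\log\frac{\pi(Y(x))}{\pi(X(x))}.
$$
The exponential formula for Poisson processes gives, for a detour represented by $Y$,
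$$
\mathbb P\{Y\text{ wins}\mid X\}\le\exp\Big(-\int_T\big(\lambda h_t(s)-s\psi_t\big)\,dt\Big). \tag{4}
$$

Call a state *$r$-near* if its rows can be matched bijectively to the true rows, each within distance $r$ on the window. Under (G1), $|\psi_t|\le C_2$ for a constant $C_2$. If the state is $2R$-near, exchangeability gives $\psi_t=O(R/L)=o(1)$.

**Lemma 6.** *Fix $s\in(0,1)$. The following hold uniformly over windows and arrays.*

*(a) If the two states differ, then $h_t(s)\ge h_0(s)$, for a constant $h_0(s)\in(0,1/2]$.*

*(b) If no true pair is close and the state of $Y$ is not $R$-near, then $h_t(s)\ge1-s-o(1)$.*

*(c) If the true rows are at pairwise distance at least $4R$, and each $Y_j$ is within $2R$ of $X_j$, then*
$$h_t(s)\ge\sum_j\Big(1-\prod_{x\in I_t}\beta_{X_j(x)Y_j(x)}(s)\Big)-o(1).$$

*Proof of Proposition 5.* **Choice of constants.** Since $\theta<\lambda$, we can choose $s_0\in(0,1)$ and $\lambda'$ with
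$$\theta<\lambda'<\lambda(1-s_0)-s_0C_2 .$$
Put $\alpha=\min\{\lambda',\lambda h_0(s_0)/2\}$ and $F_t=\lambda h_t(s_0)-s_0\psi_t$. For $t\in T$ and large $L$, Lemma 6(a),(b) give:

- $F_t\ge-C_2$ always;
- $F_t\ge\alpha$ if no true pair is close on $I_t$;
- $F_t\ge\lambda'$ if, in addition, the state is not $R$-near.

Choose $\kappa>0$ and an integer $A$ such that
$$(\alpha+C_2)M^2\kappa(1+1/\gamma)\le\alpha/2,\qquad \mu\kappa<\alpha\gamma/2,\qquad \alpha A/4>\theta.$$
We work on the event that (G1)–(G3) hold. By (3),
$$
\int_TF_t\,dt\ge\alpha|T|/2\qquad\text{whenever }|T|\ge\gamma L. \tag{5}
$$

**Counting detours.** By Lemma 4, it suffices to consider detours whose rows are within $4R$ of some true row on each block, or on its part in the range of the windows. This class is determined by $X$ alone, so (4) applies to each member.

Fix an interval $Q$ of length $L$, and consider detours for which $T$ starts in $Q$. If $|T|\le nL$, there are $O((nL)^2)$ choices of $T$. There are $O(n)$ relevant blocks, with $e^{O(R\log L)}$ choices on each. So there are at most $e^{n\cdot o(L)}$ such detours, uniformly in $n\ge1$.

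We show that, apart from the two stated types, the probability that one of them wins is negligible. Summing over $O(G/L)$ intervals $Q$ then proves the proposition.

**Case 1: $|T|\ge AL$.** By (4) and (5), the probability is at most
$$\sum_{n\ge A}e^{(n+1)o(L)-\alpha nL/2}=O(e^{-\alpha AL/4}),$$
which is negligible.

In the remaining cases $|T|<AL$ and $T$ meets $[0,G]$. Thus $T$ is interior to $J$, and there are only $e^{o(L)}$ detours to consider.

**Case 2: $|T|<\gamma L$.** Choose $t_1$ just before $T$ and $t_2$ just after it, with $t_2-t_1<\gamma L$. Label the rows so that $Y=X$ on $I_{t_1}$. On $I_{t_2}$ we have $Y_j=X_{\omega(j)}$ for a permutation $\omega$, which is not the identity because $T\neq\emptyset$.

The two windows overlap in length more than $(1-\gamma)L$, and $X_j=X_{\omega(j)}$ on the overlap. By (G3), only one pair can agree there, so $\omega$ is a transposition. Hence the detour is the switch across the identical region containing the overlap. This region is long by (G2) and isolated by (G3).

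For the last three cases assume $\gamma L\le|T|<AL$. Let $\ell$ be the supremum of the lengths of intervals, within distance $(A+3)L$ of $Q$, on which some true pair is close.

**Case 3: $\ell\ge(1-\kappa)L$.** By Lemma 1, (4) and (5), the probability is at most
$$e^{-\mu(1-\kappa)L-\alpha\gamma L/2+o(L)}.$$
This is negligible by the choice of $\kappa$.

**Case 4: $\ell<(1-\kappa)L$, and the state at some $t_0$ is not $2R$-near.** Suppose that the states at $t_1<t_0<t_2$ are $R$-near and that $t_2-t_1<L-\ell$. Let a row of $Y$ be matched to $X_j$ at $t_1$ and to $X_k$ at $t_2$. Then $X_j$ and $X_k$ are close on an overlap longer than $\ell$, so $j=k$. Since $I_{t_0}\subset I_{t_1}\cup I_{t_2}$, the state at $t_0$ is then $2R$-near, a contradiction.

The states therefore fail to be $R$-near on an interval of length at least $L-\ell$. No relevant window has a close pair, so $\int_TF_t\,dt\ge\lambda'(L-\ell)$. Summing over the integer part $u$ of $\ell$ bounds the probability by
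$$
\sum_{0\le u\le(1-\kappa)L}e^{-\mu u-\lambda'(L-u)+o(L)}\le e^{-\theta L-(\lambda'-\theta)\kappa L+o(L)} .
$$
This is negligible.

**Case 5: $\ell<(1-\kappa)L$, and all states are $2R$-near.** By the same overlap argument, the matchings at positions less than $\kappa L$ apart coincide. We can thus label $Y$ so that $Y_j$ is within $2R$ of $X_j$ on every window from just before $T$ to just after it. On the two end windows $Y=X$, because the states agree and no true pair is close. Every window containing a changed entry therefore lies between them.

If only one entry is changed, the detour is a substitution at a clear locus. Otherwise, select two changes $a\to b$ and $a'\to b'$. Let $s$ minimize $\beta_{ab}$, and put
$$u=\beta_{ab}(s)\le1-c,\qquad v=\beta_{a'b'}(s)<1.$$
Up to $o(1)$, Lemma 6(c) bounds $h_t(s)$ from below by $1-u$, $1-v$ or $1-uv$, according as the window contains the first selected entry, the second, or both. Each entry lies in windows of total measure $L$, and $(1-u)+(1-v)\ge1-uv$. Hence
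$$
\int_Th_t(s)\,dt\ge(1-uv)L-o(L). \tag{6}
$$
Here $1-uv>c$, there are finitely many choices of letters, and $\int_T\psi_t\,dt=o(L)$. So (4) is negligible. ∎

### 5.4 Rates of Substitutions and Switches

Attach an independent fair coin to each identical region. Define a stationary process of *defects* on the whole line as follows.

- There is a *substitution defect* at $x$ for row $j$ if $x$ is clear and some substitution of $X_j(x)$ wins.
- There is a *switch defect* at the left endpoint of an isolated long region if its length is at most $L$ and the switch wins, or if its length exceeds $L$ and its coin shows tails.

Winning depends only on a local score difference and the first differing states, so these definitions make sense outside $J$ too.

**Lemma 7.** *The defects have intensity $(1+o(1))\rho$ and satisfy the hypotheses of Lemma 2.*

*Proof.* **Substitutions.** Condition on a locus at $x$. It is clear with probability $1-o(1)$, independently of its column. Suppose it is clear, and condition on all loci and all entries except $X_j(x)$.

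The score differences between the possible values of $X_j(x)$ are log posterior ratios. A defect is therefore the error event of a maximum a posteriori (MAP) rule. Revealing the origins of the reads can only help. So its probability, averaged over the column, is at least $\varphi(\lambda L)$.

For the reverse bound, assign each read covering $x$ to its most likely row, ignoring locus $x$. Since $x$ is clear, the Bhattacharyya bound shows that a read is misassigned with probability at most $\delta_L=e^{-\Omega(R)}$. This event is independent of the symbol at $x$, given the origin. If $X_j(x)=a$, the numbers of reads assigned to $j$ that show each symbol $y$ at $x$ are independent Poisson variables with means
$$\lambda L\,W(y|a)\,(1+O(\delta_L)).$$
The error term is relative because $W$ is positive.

Each count vector of total at most $L^2$ thus has probability $1+o(1)$ times its probability in the experiment defining $\varphi$. Larger totals have probability $o(\varphi(\lambda L))$. Applying the optimal rule of that experiment gives error $(1+o(1))\varphi(\lambda L)$. Substitution defects therefore have intensity $(1+o(1))Mp\,\varphi(\lambda L)$.

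**Switches.** If $\mu>\lambda c$, long regions have negligible intensity by the choice of $\gamma$. Assume $\mu\le\lambda c$. Let $P_L(w)$ be the probability of a defect, given an identical region $(x,x')$ of rows $j,k$ with length $L-w$. The intensity of switch defects is
$$
\binom M2\mu e^{-\mu L}\int_{-L}^{\gamma L}\mu e^{\mu w}P_L(w)\,dw. \tag{7}
$$
For fixed $w$, the region is isolated with probability tending to one. Hence $P_L(w)\to1/2$ for $w<0$.

Now fix $w>0$. By exchangeability, $X$ and its switched version are equally likely given their unordered pair. So a win is the error event of an optimal test between them. Only reads starting in $[x-w,x]$ matter, and their number is Poisson with fixed mean.

Suppose we are told which of these reads come from $\{j,k\}$. The other reads, and the loci where rows $j,k$ agree, then carry no information. The discriminating loci outside the region are Poisson of rate $\mu$, so we have exactly the junction experiment of Section 3. On an isolated region, the symbols inside the region supply this side information with probability $1-o(1)$. Therefore $P_L(w)\to P_{\rm sw}(w)$.

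It remains to dominate the integrand in (7). Put $h_0=h_0(1/2)$, so that $h_t(1/2)\ge h_0$ for $t\in[x-w,x]$. Let $\beta=\max_{a\ne b}\beta_{ab}(1/2)<1$. Suppose that the region is isolated and that $I_t$ contains at least $K$ discriminating loci on each side of it. Split each intensity into the part from rows $j,k$ and the common remainder. Subadditivity of the square root gives
$$
\sum_y\sqrt{f_t(y)f^Y_t(y)}\le4\beta^K+(M-2)+o(1).
$$
For a large constant $K$, it follows that $h_t(1/2)\ge3/2$.

Let $V$ be the sum of the distances from $x$ and from $x'$ to the $K$th further discriminating locus on the corresponding side. It has the Gamma law with shape $2K$ and rate $\mu$. We have shown that
$$\int_{x-w}^xh_t(1/2)\,dt\ge h_0w+(w-V)_+ .$$
A switch has $\psi_t=0$, and $\lambda\ge\mu$. So (4) yields, uniformly for $0<w\le\gamma L$,
$$
P_L(w)\le e^{-\lambda h_0w}\,\mathbb E\,e^{-\mu(w-V)_+}=O\big((1+w)^{2K}\big)\,e^{-(\mu+\lambda h_0)w}.
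$$
By dominated convergence, $\sigma$ is finite and the integral in (7) tends to $\sigma$.

**Pairs of defects.** The first two conditions of Lemma 2 follow from the definitions. For the third, we may assume that $[0,L^2]$ contains at most $L^3$ loci.

Two switch defects in this interval violate (G3). Given $X$, a specified substitution defect has probability at most $e^{-\lambda cL+o(L)}$, by (4) and Lemma 6(c). A substitution defect together with a long region thus has probability at most $e^{-\lambda cL-(1-\gamma)\mu L+o(L)}$. Both events are negligible.

Finally, let $Y$ and $Y'$ be substitutions $a\to b$ and $a'\to b'$ of distinct entries at clear loci. Let $s$ minimize $\beta_{ab}$ and put $s'=(1-s)/2$. Apply the exponential formula to $s$ times the first score difference plus $s'$ times the second. Given $X$, both win with probability at most
$$
O(1)\exp\Big(-\lambda\int\Big(M-\sum_yf_t^{1-s-s'}(f_t^Y)^s(f_t^{Y'})^{s'}\Big)dt\Big).
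$$
The integrand vanishes unless $I_t$ contains one of the two loci. In that case, expand each power over the rows, using subadditivity. Terms involving two different row indices sum to $e^{-\Omega(R)}$, because the locus is clear. In the remaining terms, the changed entries contribute the factors $u=\beta_{ab}(s)$ and $v=\beta_{a'b'}(s')<1$. As in (6), the integral is at least $(1-uv)L-o(L)$, with $1-uv>c$. The probability is negligible, even after summing over pairs of entries. ∎

### 5.5 Assembly Error: Asymptotic Analysis

*Proof of Theorem 2.* By Lemma 3, $\rho=e^{-\theta L+o(L)}$, so exceptional events have probability $o(G\rho)$. Suppose first that $G\rho$ is bounded.

**Achievability.** Exclude the exceptional events of Lemmas 1 and 4 and Proposition 5. If there is no defect in $[-L,G+L]$, the computed path is correct for all $t\in[0,G]$.

Given the correct path, Step 3 has a choice only when two rows agree on the current window and differ at the entering locus. That locus ends an identical region longer than $L$, which is long and isolated by (G2) and (G3). There are two choices, and we can couple the wrong one with tails on the coin of the region.

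So Algorithm 1 succeeds if there is no defect in $[-L,G+L]$. By Lemmas 2 and 7, its error probability is at most $(1+o(1))(1-e^{-G\rho})$.

**Converse.** Reveal to the assembler the true states on $I_0$ and $I_{G-L}$. Columns are independent and exchangeable. Hence, given $X$ on $[0,G]$, the law of the reads not contained in $[0,G]$ depends only on these two states. Those reads can be discarded.

Among multisets of rows with the revealed end states, the posterior probability is proportional to
$$
(\text{number of distinct orderings of the rows})\prod_{x\in[0,G]}\pi(Y(x))\prod_{(t,y):\,I_t\subset[0,G]}f_t^Y(y).
$$
Consider the following MAP rule. Among the maximizers it chooses the lexicographically first path, and then a uniformly random maximizer with that path.

Assume (G1)–(G3). By (3), the true rows are distinct on some window inside $[0,2L]$. So the truth has $M!$ orderings, as does every array that agrees with it on $[0,2L]$.

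Suppose there is a defect in $[4L,G-4L]$ caused by a winning substitution or switch. This change preserves the end states, and its log posterior ratio equals its score difference. The MAP rule therefore fails.

Suppose instead that there is no such defect, and that $k$ identical regions longer than $L$ start in $[4L,G-4L]$. By (G2) and (G3), they are long, isolated and far apart. Switching across subsets of them gives $2^k$ distinct multisets with the true path and equal posterior probabilities. The rule then succeeds with probability at most $2^{-k}$, which is the probability that none of the $k$ coins shows tails. Consequently,
$$
P^*\ge\mathbb P\{\text{a defect in }[4L,G-4L]\}-o(G\rho)=(1+o(1))(1-e^{-G\rho}).
$$

If $G\rho\to\infty$, note that $P^*$ is nondecreasing in $G$. Comparison with genome length $K/\rho$ gives $\liminf P^*\ge1-e^{-K}$ for every fixed $K$, so $P^*\to1$. Passing to subsequences completes the proof. ∎

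## 6 Conclusions

For a fixed pool size, read density and channel satisfying (N), noisy pooled assembly fails for two reasons to leading order. Either one allele is misjudged, at the same rate as if the origins of the reads were known, or two individuals are exchanged across an identical region of nearly one read length or more. These errors determine the optimal error probability, including its constant, and Algorithm 1 attains it asymptotically.

The algorithm is intended to establish achievability, and its list size would be large at practical read lengths. Our analysis does not cover pools that grow with $G$, unequal abundances, linked SNPs, or insertion and deletion errors.

## Appendix: Proofs of the Auxiliary Lemmas

*Proof of Lemma 1.* A Poisson variable of mean $m=O(L)$ is at most $8R$ with probability at most $e^{-m+O(R\log L)}$. Shrinking intervals to integer endpoints changes their lengths by $O(1)$ and leaves polynomially many choices per unit length. This proves the first claim.

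Condition (G1) follows from the Poisson upper tail, for large $C_1$. A violation of (G2) gives an interval of length $(1+\kappa)L$ with at most $8R$ discriminating loci. Its probability per unit length is at most $e^{-\mu(1+\kappa)L+o(L)}$.

For (G3), count the loci that discriminate $P$ in $I$ or $P'$ in $I'$. If $P\ne P'$ or the intervals are disjoint, this count is Poisson with mean at least
$$\nu|I\cap I'|+2\mu\big(|I|-|I\cap I'|\big)\ge\nu(1-\gamma)L .$$
A violation makes the count at most $8R$. Since $\nu(1-\gamma)>\theta$, this has negligible probability. ∎

*Proof of Lemma 2.* Put $H=\min\{L^2,\sqrt{GL}\}$, so that $L\ll H\ll G$, and let $N=Z[0,H]$. We have
$$\mathbb E[N;N\ge2]\le L^3\,\mathbb P\{N\ge2\}+\mathbb E[N;N>L^3].$$
Both terms are negligible, the second by the Poisson tail. Thus $\mathbb P\{N>0\}=(1+o(1))H\rho_L$.

Place $(1+o(1))G/H$ intervals of length $H$ in $[0,G]$, separated by gaps of length $7L$. Their counts are independent. So at least one is occupied with probability $1-e^{-(1+o(1))G\rho_L}$. The rest of $[0,G]$ is occupied with probability $o(G\rho_L)$. This proves the claim when $G\rho_L$ is bounded. When $G\rho_L\to\infty$, both sides tend to one. ∎

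*Proof of Lemma 3.* We use the tilting argument of Bahadur and Ranga Rao [13]. Let $P_a$ be the law of the output counts, which are independent Poisson variables with means $\tau W(y|a)$. Since $\pi$ is positive, $\varphi(\tau)$ is within constant factors of $\max_{a\ne b}\sum_n\min\{P_a(n),P_b(n)\}$.

Let $s$ minimize $\beta_{ab}$ and put $\Lambda=\log(P_b/P_a)$. Then
$$
\sum_n\min\{P_a(n),P_b(n)\}=e^{-\tau(1-\beta_{ab}(s))}\ \widetilde{\mathbb E}\min\{e^{-s\Lambda},e^{(1-s)\Lambda}\},
$$
where the counts now have means $\tau W(y|a)^{1-s}W(y|b)^s$. Under this law, $\Lambda$ is compound Poisson with bounded jumps, mean $\tau\beta_{ab}'(s)=0$ and variance $\Theta(\tau)$.

By the Berry–Esseen theorem, every unit interval has probability $O(\tau^{-1/2})$, and a sufficiently large fixed interval around zero has probability $\Omega(\tau^{-1/2})$. The last expectation is therefore $\Theta(\tau^{-1/2})$. ∎

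*Proof of Lemma 6.* (a) The two states contain at most $2M$ distinct words, and some set of at most $4M^2$ loci separates all of them. By Hölder's inequality, restricting the outputs to these loci can only decrease $h_t(s)$.

The restricted multisets still differ. Tensor powers of $W$ have linearly independent rows, so the restricted intensities differ too. Both have mass $M$, so Hölder's inequality is strict and the restricted value of $h_t(s)$ is positive. There are only finitely many restricted pairs of states, which gives a uniform lower bound.

(b) Suppose every true row were within $R$ of a row of $Y$. Those rows of $Y$ would be distinct, since no true pair is close, and the state would be $R$-near. So some $X_j$ is farther than $R$ from all rows of $Y$.

Let $W_j$ be its output law. By subadditivity, $\sum_yW_j^{1-s}(f_t^Y)^s=e^{-\Omega(R)}$. By Hölder's inequality,
$$\sum_y(f_t-W_j)^{1-s}(f^Y_t)^s\le(M-1)^{1-s}M^s\le M-1+s .$$
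Adding these bounds and using subadditivity once more proves (b).

(c) Subadditivity gives
$$
\sum_yf_t^{1-s}(f_t^Y)^s\le\sum_{j,k}\prod_{x\in I_t}\beta_{X_j(x)Y_k(x)}(s).
$$
For $j\ne k$, the rows $X_j$ and $Y_k$ differ in at least $2R$ loci. These terms sum to $e^{-\Omega(R)}$, which proves (c). ∎
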